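\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\past}{\mathbf{x}_{0,\ldots,k-1}}

\begin{document}

\title{Fundamental Limitations and Guarantees in Sequential Prediction: Sharp Two-Sided $\mathcal{L}_{p}$ Bounds via a Quantile Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
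In this paper, we turn the entropic lower bound of Fang and Zhu on $\mathcal{L}_p$ prediction errors into a sharp two-sided estimate. For arbitrary distributions, we raise their bound by an explicit asymmetry factor. For log-concave processes, we prove that the optimal error is at most $\frac12\Gamma(p+1)^{1/p}\,\e^{h+\gamma-1}$, where $h$ is the conditional entropy given the past and $\gamma$ is Euler's constant. This constant is best possible for every finite $p\geq1$ and every length of the past, and we identify all cases of equality. Recursive algorithms are shown to obey the same bounds.
\end{abstract}

\section{Introduction}

In information theory \cite{CT}, a limitation is fully understood once a converse is accompanied by an achievability result. For sequential prediction, Fang and Zhu \cite{FZ} established the converse: the $\mathcal{L}_p$ error of every causal predictor is at least $c_p\e^{h}$. Here $h$ is the conditional entropy, in nats, of the next data point given the earlier ones, and
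\[
c_p=\frac{1}{2\Gamma\left(\frac{p+1}{p}\right)(p\e)^{1/p}},\qquad c_\infty=\frac12 .
\]
Equality requires a generalized Gaussian innovation that is independent of the past. Outside this case, their theorem does not say whether any predictor comes close to the bound.

For Gaussian sequences and $p=2$, linear prediction attains the bound. However, already for moving averages of non-Gaussian noise, the best predictor can be nonlinear and complicated \cite{SSW}. In this paper, we settle the question for all processes with log-concave joint densities, a class that includes moving averages of Gaussian, Laplace, uniform, and exponential noise. We show that the ratio of the optimal $\mathcal{L}_p$ error to $\e^h$ ranges over exactly the interval $[c_p,C_p]$, where
\[
C_p=\tfrac12\,\e^{\gamma-1}\,\Gamma(p+1)^{1/p},\qquad \gamma=0.5772\ldots
\]
The upper bound is our main contribution. We also strengthen the lower bound, without any convexity assumption. Both results come from studying the distance between opposite conditional quantiles.

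The paper proceeds as follows. Section~II collects the tools. Section~III proves the prediction bounds, Section~IV transfers them to recursive algorithms, and Section~V concludes.

Note that the lower bound of \cite{FZ} was extended to side information in \cite{FZ2}, and that the closest upper bounds known to us involve no conditioning. For a scalar log-concave variable, Marsiglietti and Kostina \cite{MK} bounded all central moments in terms of entropy. Sharp constants were found by Madiman, Nayar, and Tkocz \cite{MNT} for symmetric variables and $p\leq2$, and by Melbourne, Nayar, and Roberto \cite{MNR} for the variance. For vectors, the entropy--covariance problem of Bobkov and Madiman \cite{BM} is solved in sharp form in the recent preprint \cite{OAI}. Section~III-B shows that these results do not carry over to a given prediction step: the sharp scalar constant fails after conditioning, and the affine predictors governed by the covariance can lose an unbounded factor.

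\section{Preliminaries}

Random quantities are written in boldface, $\x_{0,\ldots,k}=(\x_0,\ldots,\x_k)$, and $\|\x\|_p=[\E(|\x|^p)]^{1/p}$. Logarithms are natural, so our $\e^h$ is the $2^h$ of \cite{FZ}. Throughout, $\x\in\R$ has a conditional density $f_y$ given $\y=y\in\R^k$, and $\ln f_{\y}(\x)$ is integrable. The optimal error is
\[
D_p(\x|\y)=\inf_g\|\x-g(\y)\|_p ,
\]
where $g$ ranges over measurable functions.

A random vector is log-concave if it has a density with concave logarithm. Such a density is bounded, decays exponentially, and has finite entropy. We need the following classical facts; see \cite{Gardner}.

\begin{lemma}\label{PL}
(i) (Pr\'ekopa--Leindler) Let $0<\lambda<1$, and let $\varphi,\varphi_0,\varphi_1\geq0$ be integrable on $\R^k$ with
\[
\varphi((1-\lambda)y_0+\lambda y_1)\geq\varphi_0(y_0)^{1-\lambda}\varphi_1(y_1)^\lambda
\]
for all $y_0,y_1$. Then $\int\varphi\geq(\int\varphi_0)^{1-\lambda}(\int\varphi_1)^\lambda$. In particular, integrating out variables preserves log-concavity.

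(ii) (Brunn--Minkowski) The Lebesgue measures of nonempty open sets $B,B'\subset\R$ satisfy $|B+B'|\geq|B|+|B'|$.
\end{lemma}

The next lemma is Finner's form of H\"older's inequality \cite{Finner}.

\begin{lemma}\label{finner}
Let $\varphi_1,\ldots,\varphi_n\geq0$ be functions of finitely many independent random variables, each of which is an argument of exactly $d$ of the functions. Then $\E\prod_i\varphi_i^{1/d}\leq\prod_i(\E\varphi_i)^{1/d}$.
\end{lemma}

Let $F_y$ be the distribution function of $f_y$. For $0<u<1$, put
\[
Q_y(u)=\inf\{a:F_y(a)\geq u\},\quad q_y(u)=\frac{1}{f_y(Q_y(u))}.
\]
Then $F_y(Q_y(u))=u$, the function $Q_y$ is strictly increasing, and $Q_y'=q_y$ almost everywhere. Let $\bu$ be uniform on $(0,1)$ and independent of $\y$. Since $(Q_{\y}(\bu),\y)$ has the law of $(\x,\y)$,
\begin{equation}\label{hq}
h(\x|\y)=\E\ln q_{\y}(\bu)=\E\ln q_{\y}(1-\bu).
\end{equation}
We define the \emph{spread} (cf.\ \cite{BL}) and the \emph{asymmetry} of $\x$ given $\y$ as
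\begin{align*}
\z&=|Q_{\y}(\bu)-Q_{\y}(1-\bu)|,\\
A(\x|\y)&=\E\ln\frac{q_{\y}(\bu)+q_{\y}(1-\bu)}{2\sqrt{q_{\y}(\bu)\,q_{\y}(1-\bu)}}\in[0,\infty).
\end{align*}

\begin{proposition}\label{tail}
For every $w\geq0$,
\[
\Prob(\z>w\,|\,\y=y)=2\sup_a\min\{F_y(a),1-F_y(a+w)\}.
\]
\end{proposition}

{\it Proof.}
The left side is twice the measure of the set of $u<1/2$ with $Q_y(1-u)-Q_y(u)>w$. If $u$ is in this set, then $a=Q_y(u)$ makes the minimum at least $u$. Conversely, if $u$ is less than the minimum for some $a$, then $Q_y(u)<a$ and $Q_y(1-u)>a+w$, so $u$ is in the set.
\hfill$\square$

\section{Two-Sided $\mathcal{L}_{p}$ Bounds in Sequential Prediction}

Our main result is the following. Discarding $A_k\geq0$ in part (a) gives the bound of \cite[Theorem~1]{FZ}.

\begin{theorem}\label{main}
Let $\{\x_k\}$ be a real-valued process and fix $k\geq1$. Let $h_k$, $A_k$, and $\z_k$ be the conditional entropy, asymmetry, and spread of $\x_k$ given $\past$.

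(a) For $1\leq p\leq\infty$, every predictor $\widehat{\x}_k=g_k(\past)$ satisfies
\begin{equation}\label{lower}
\|\x_k-\widehat{\x}_k\|_p\geq\tfrac12\|\z_k\|_p\geq c_p\,\e^{h_k+A_k}.
\end{equation}

(b) If $\x_{0,\ldots,k}$ is log-concave and $1\leq p<\infty$, then
\begin{equation}\label{upper}
D_p(\x_k|\past)\leq\frac{\e^{\gamma-1}\,\Gamma(p+1)^{1/p}}{2}\,\e^{h_k}.
\end{equation}
Equality holds if and only if, given the past, $\x_k$ is almost surely uniform on an interval, and the deviation of $\x_k$ from the midpoint of that interval is (unconditionally) Laplace.

(c) For each $k\geq1$ and $1\leq p<\infty$, the values of $\e^{-h_k}D_p(\x_k|\past)$ over all log-concave $\x_{0,\ldots,k}$ form exactly the interval $[c_p,C_p]$.
\end{theorem}

We prepare the proof with four propositions, in all of which $(\x,\y)$ has a log-concave density $f$. Let $m$ be the density of $\y$, and set
\[
U(a,y)=\int_{-\infty}^a\! f(x,y)\dd x,\quad V(a,y)=\int_a^\infty\! f(x,y)\dd x.
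\]
Both functions are log-concave in $(a,y)$ by Lemma~\ref{PL}, and $U+V=m$. By Proposition~\ref{tail},
\begin{align*}
S(w)&:=\Prob(\z>w)=\int S(w,y)\dd y,\\
S(w,y)&:=2\sup_a\min\{U(a,y),V(a+w,y)\}.
\end{align*}
Log-concavity survives taking a minimum, maximizing out a variable, and integrating out a variable. Hence $S$ is log-concave on $[0,\infty)$, with $S(0)=1$. It follows that $1-S(w)=O(w)$ near zero and that $S$ decays exponentially, so $\ln\z$ is integrable.

The first proposition relates the spread to the entropy.

\begin{proposition}\label{entropy}
We have $\E\ln\z\leq h(\x|\y)-1$, with equality if and only if $f_{\y}$ is almost surely uniform on an interval.
\end{proposition}

{\it Proof.}
Let $u<1/2$, $a=Q_y(u)$, and $b=Q_y(1-u)$. Log-concavity and Jensen's inequality give
\begin{align*}
1-2u=\int_a^b f_y&\geq(b-a)\int_0^1f_y(a)^{1-t}f_y(b)^t\dd t\\
&\geq(b-a)\sqrt{f_y(a)f_y(b)},
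\end{align*}
with equality throughout if and only if $f_y$ is constant on $[a,b]$. Thus $\z\leq|1-2\bu|\sqrt{q_{\y}(\bu)q_{\y}(1-\bu)}$. Take logarithms, and use \eqref{hq} and $\E\ln|1-2\bu|=-1$. Equality in expectation means equality for almost every $(u,y)$, and letting $u\to0$ gives the stated condition.
\hfill$\square$

For asymmetric conditional laws, the error can exceed $\frac12\|\z\|_p$. To bound it, we replace the minimum in $S$ by a power mean. For $\theta>0$, let
\[
M_\theta(\alpha,\beta)=\left(\frac{\alpha^{-\theta}+\beta^{-\theta}}{2}\right)^{-1/\theta},
\]
with $M_\theta=0$ if $\alpha\beta=0$, and define
\begin{align*}
T_\theta(w,y)&=2\sup_aM_\theta(U(a,y),V(a+w,y)),\\
T_\theta(w)&=\int T_\theta(w,y)\dd y\leq1 .
\end{align*}
All suprema over $a$ may be restricted to the rationals, and are therefore measurable.

\begin{proposition}\label{predictor}
For $p>1$ and $\theta=1/(p-1)$,
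\[
D_p(\x|\y)^p\leq\frac{p}{2^p}\int_0^\infty w^{p-1}T_\theta(w)\dd w .
\]
\end{proposition}

{\it Proof.}
Fix $y$ with $m(y)>0$, and put
\begin{align*}
\ell(c)&=\sup_a\,(c-a)_+U(a,y)^\theta,\\
r(c)&=\sup_a\,(a-c)_+V(a,y)^\theta .
\end{align*}
These functions are convex, and they are finite because the tails decay exponentially. As $c$ runs over $\R$, $\ell$ increases from $0$ to $\infty$ and $r$ decreases from $\infty$ to $0$. Each is strictly monotone where it is positive, and they never vanish together. So $\ell-r$ has a unique zero $g(y)$. The function $g$ is measurable, since $g(y)<c$ if and only if $\ell(c)>r(c)$.

Take $c=g(y)$. The continuous functions
\[
L(s)=s^{p-1}U(c-s,y),\quad R(s)=s^{p-1}V(c+s,y)
\]
on $(0,\infty)$ then have the same supremum $K=\ell(c)^{p-1}$. Let $0<\tau<K$. If $L(s)>\tau$ and $R(s')>\tau$, then
\[
U(c-s,y)^{-\theta}+V(c+s',y)^{-\theta}<(s+s')\,\tau^{-\theta}.
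\]
Hence $H(w)=2^{-p}w^{p-1}T_\theta(w,y)$ satisfies $H(s+s')>\tau$. As in the usual level-set proof of the Pr\'ekopa--Leindler inequality, Lemma~\ref{PL}(ii) yields
\[
|\{H>\tau\}|\geq|\{L>\tau\}|+|\{R>\tau\}|.
\]
Integrating over $\tau\in(0,K)$, we obtain
\[
\int_0^\infty H\geq\int_0^\infty(L+R)=\frac1p\int|x-g(y)|^pf(x,y)\dd x .
\]
It remains to integrate over $y$.
\hfill$\square$

The next proposition is the key step. It bounds $T_\theta$ at one scale by the values of $S$ at all smaller scales.

\begin{proposition}\label{scales}
For $p>1$ and $w>0$,
\[
T_{1/(p-1)}(w)\leq\exp\left[p\int_0^1(1-\lambda)^{p-1}\frac{\ln S(\lambda w)}{\lambda}\dd\lambda\right].
\]
\end{proposition}

{\it Proof.}
Fix $0<\lambda<1$ and let $\theta=\lambda/(1-\lambda)$. Take $y_0$, $y_1$, and $a_1$ such that $m(y_0)$, $\alpha=U(a_1,y_1)$, and $\beta=V(a_1+w,y_1)$ are positive. Put $\sigma=\alpha^{-\theta}+\beta^{-\theta}$. We split the mass at $y_0$ so as to cancel the imbalance between $\alpha$ and $\beta$; that is, we choose $a_0$ with
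\[
U(a_0,y_0)=\frac{m(y_0)\alpha^{-\theta}}{\sigma},\quad V(a_0,y_0)=\frac{m(y_0)\beta^{-\theta}}{\sigma}.
\]
Let $(a,y)=(1-\lambda)(a_0,y_0)+\lambda(a_1,y_1)$. Since $\theta(1-\lambda)=\lambda$, log-concavity shows that both $U(a,y)$ and $V(a+\lambda w,y)$ are at least $(m(y_0)/\sigma)^{1-\lambda}$. Therefore,
\begin{align*}
S(\lambda w,y)&\geq2\,(m(y_0)/\sigma)^{1-\lambda}\\
&=m(y_0)^{1-\lambda}\,[2M_\theta(\alpha,\beta)]^\lambda .
\end{align*}
Maximizing over $a_1$ gives $S(\lambda w,y)\geq m(y_0)^{1-\lambda}T_\theta(w,y_1)^\lambda$, which also holds trivially when the right side vanishes. Since $\int m=1$, Lemma~\ref{PL}(i) yields
\begin{equation}\label{onescale}
S(\lambda w)\geq T_{\lambda/(1-\lambda)}(w)^\lambda .
\end{equation}

Next, with $\delta=\frac12|\ln(\alpha/\beta)|$, we have
\[
\ln M_\theta(\alpha,\beta)=\ln\sqrt{\alpha\beta}-\int_0^\delta\tanh(\theta s)\dd s ,
\]
which is convex in $\theta>0$. Suprema and integrals of log-convex functions are log-convex. So either $T_\theta(w)=0$ for all $\theta$, and there is nothing to prove, or $\theta\mapsto\ln T_\theta(w)$ is finite and convex. Under the probability density $p(1-\lambda)^{p-1}$ on $(0,1)$, the mean of $\lambda/(1-\lambda)$ is $1/(p-1)$. By Jensen's inequality,
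\[
\ln T_{1/(p-1)}(w)\leq p\int_0^1(1-\lambda)^{p-1}\ln T_{\lambda/(1-\lambda)}(w)\dd\lambda ,
\]
and \eqref{onescale} finishes the proof.
\hfill$\square$

Denote the right side in Proposition~\ref{scales} by $S_p(w)$. Log-concavity gives $S_p\geq S$. With $S$ in place of $S_p$, the next inequality is the classical moment comparison for log-concave tails \cite{BMP}. We show that enlarging $S$ to $S_p$ costs nothing.

\begin{proposition}\label{moment}
For rational $p>1$,
\[
\int_0^\infty w^{p-1}S_p(w)\dd w\leq\Gamma(p)\,\e^{p(\gamma+\E\ln\z)} .
\]
\end{proposition}

{\it Proof.}
Define
\[
\Psi(w)=-\int_0^w\frac{\ln S(s)}{s}\dd s,\qquad N=\int_0^\infty\e^{-\Psi(w)}\dd w .
\]
The function $-s^{-1}\ln S(s)$ is nonnegative, nondecreasing, finite near zero, and eventually positive (possibly infinite). Thus $\Psi$ is convex and $0<N<\infty$. It suffices to prove
\begin{align}
\int_0^\infty w^{p-1}S_p(w)\dd w&\leq\Gamma(p)N^p,\label{stepone}\\
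\ln N&\leq\gamma+\E\ln\z.\label{steptwo}
\end{align}

For \eqref{stepone}, write $p=n/d$ with integers $n>d\geq1$. Arrange $n$ independent gamma variables, of shape $1/d$ and unit scale, in a cycle. Let $\bv$ be their sum, and let $\bt_1,\ldots,\bt_n$ be the sums over the $n$ windows of $d$ consecutive variables. Then $\sum_i\bt_i=d\,\bv$, each $\bt_i$ is unit exponential, and $\bv$ is gamma of shape $p$. Moreover, $\bt_i/\bv$ is independent of $\bv$ and has the $\mathrm{Beta}(1,p-1)$ law, so that $\Prob(\bt_i/\bv>\lambda)=(1-\lambda)^{p-1}$. Consequently,
\[
\E[\Psi(\bt_i)\,|\,\bv=w]=-\tfrac1p\ln S_p(w).
\]
Apply Lemma~\ref{finner} to $\varphi_i=\e^{\bt_i-\Psi(\bt_i)}$, for which $\E\varphi_i=N$, and then apply Jensen's inequality given $\bv$:
\[
N^p\geq\E\exp\Big[\bv-\frac1d\sum_i\Psi(\bt_i)\Big]\geq\E\left[\e^{\bv}S_p(\bv)\right].
\]
Since $\bv$ has density $w^{p-1}\e^{-w}/\Gamma(p)$, this is \eqref{stepone}.

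For \eqref{steptwo}, let $\bw>0$ have the log-concave density $j=\e^{-\Psi}/N$, and let $G(s)=\Prob(\bw>s)$. Both $h(\bw)$ and $\E\ln\bw$ are finite. The functions $S$, $j$, and $G$ are positive on a common interval $(0,b)$, $b\leq\infty$, and vanish beyond it. On that interval, $t\geq1+\ln t$ gives
\[
S-G\geq G\ln S-G\ln G .
\]
We integrate this against $\mathrm{d}s/s$. By Fubini's theorem,
\begin{align*}
\int_0^b(S-G)\frac{\mathrm{d}s}{s}&=\E\ln\z-\E\ln\bw,\\
\int_0^bG\ln S\,\frac{\mathrm{d}s}{s}&=-\E\Psi(\bw)=\ln N-h(\bw).
\end{align*}
The last term is handled as in the cumulative residual entropy inequality of \cite{Rao}. Since $G(\bw)$ is uniform on $(0,1)$, we have $\E\ln[-G(\bw)\ln G(\bw)]=-1-\gamma$. Using $t\geq1+\ln t$ again,
\begin{align*}
-\int_0^bG\ln G\,\frac{\mathrm{d}s}{s}&=\E\,\frac{-G(\bw)\ln G(\bw)}{\bw\,j(\bw)}\\
&\geq-\gamma-\E\ln\bw+h(\bw).
\end{align*}
On combining the three integrals, $h(\bw)$ and $\E\ln\bw$ cancel, and \eqref{steptwo} remains.
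\hfill$\square$

{\it Proof of Theorem~\ref{main}.}
Write $\x=\x_k$ and $\y=\past$, and drop the index $k$.

(a) Let $p<\infty$; the case $p=\infty$ follows by taking limits. By convexity,
\[
|Q_{\y}(\bu)-g(\y)|^p+|Q_{\y}(1-\bu)-g(\y)|^p\geq2(\z/2)^p .
\]
Each term on the left has mean $\E|\x-g(\y)|^p$, which proves the first inequality.

The second rests on the fact that averaging quantile functions increases entropy (cf.\ \cite{McCann}). We may assume that $\mu=\frac12\|\z\|_p>0$ is finite. Let
\begin{align*}
\widetilde Q_y(u)&=\tfrac12\left[Q_y(u)-Q_y(1-u)\right],\\
\varphi(x)&=\frac{\e^{-|x|^p/(p\mu^p)}}{2\Gamma\left(\frac{p+1}{p}\right)p^{1/p}\mu}.
\end{align*}
Then $\varphi$ is a probability density, and $\varphi(\widetilde Q_y)\widetilde Q_y'$ is almost everywhere the derivative of an increasing function with values in $[0,1]$. Its integral over $(0,1)$ is thus at most $1$. Jensen's inequality, $|\widetilde Q_{\y}(\bu)|=\z/2$, and \eqref{hq} give
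\begin{align*}
0&\geq\E\ln\varphi(\widetilde Q_{\y}(\bu))+\E\ln\widetilde Q_{\y}'(\bu)\\
&=\ln(c_p/\mu)+h+A .
\end{align*}

(b) For rational $p>1$, Propositions~\ref{predictor}--\ref{moment} give
\begin{equation}\label{viaz}
D_p(\x|\y)\leq\tfrac12\,\Gamma(p+1)^{1/p}\,\e^{\gamma+\E\ln\z}.
\end{equation}
The left side is nondecreasing in $p$ and the right side is continuous. Approximation from above therefore extends \eqref{viaz} to all $p\geq1$. Proposition~\ref{entropy} now yields \eqref{upper}.

By the same proposition, equality in \eqref{upper} requires uniform conditional laws, so assume that they are uniform. Then $\E\ln\z=h-1$. The error of the midpoint predictor is symmetric, and its modulus has the law of $\z/2$. Hence $D_p=\frac12\|\z\|_p$ by (a). Rescale $\x$ so that $\E\ln\z=-\gamma$, that is,
\[
\int_0^\infty\left[S(w)-\e^{-w}\right]\frac{\mathrm{d}w}{w}=0 .
\]
Equality in \eqref{upper} now means $\E\z^p=\Gamma(p+1)$, which holds if $S(w)=\e^{-w}$. Otherwise, since $w^{-1}\ln S(w)$ is nonincreasing, $S(w)-\e^{-w}$ changes sign exactly once, from positive to negative, at some $w_0>0$. Then
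\begin{align*}
&\E\z^p-\Gamma(p+1)\\
&\quad=p\int_0^\infty(w^p-w_0^p)\left[S(w)-\e^{-w}\right]\frac{\mathrm{d}w}{w}<0 .
\end{align*}
Thus equality holds exactly when $\z$ is exponential, that is, when the midpoint error is Laplace.

(c) The ratio lies in $[c_p,C_p]$ by (a) and (b). First let $\x_k$ be independent of the past, with density proportional to $\e^{-|x|^\nu}$, where $p\leq\nu\leq\infty$. The ratio is continuous in $\nu$. It equals $c_p$ at $\nu=p$, and $\kappa_p=\frac12(p+1)^{-1/p}$ at $\nu=\infty$, the uniform law.

Next, for $t\geq0$, let $(\x_k,\x_{k-1})$ have density proportional to
\begin{equation}\label{cone}
\e^{-y}\,\mathbf{1}\{0<x<y,\ y>t\},
\end{equation}
and let any earlier data points be independent Gaussians. The ratio is $\kappa_p\|\x_{k-1}\|_p\,\e^{-\E\ln\x_{k-1}}$, which is continuous in $t$ and tends to $\kappa_p$ as $t\to\infty$. At $t=0$, the variables $\x_k$ and $\x_{k-1}-\x_k$ are independent unit exponentials. The midpoint error is half their difference and hence Laplace, so the ratio is $C_p$. The two families together cover $[c_p,C_p]$.
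\hfill$\square$

It is worth comparing \eqref{lower} with the bound
\begin{equation}\label{eer}
D_p^p\geq p\int_0^\infty\tau^{p-1}\inf_g\Prob(|\x-g(\y)|>\tau)\dd\tau ,
\end{equation}
which underlies the Ziv--Zakai bounds; see \cite[Proposition~3]{GBD}. Choose $a=a(y)$ with $F_y(a)=1-F_y(a+2\tau)$, and take $g=a+\tau$. By Proposition~\ref{tail}, the infimum is at most $\Prob(\z>2\tau)$. So the spread bound $\frac12\|\z\|_p$ dominates both \eqref{eer} and the bound of \cite{FZ}.

For example, suppose the conditional laws are shifts of the unit exponential, so that $D_2=1$, $h=1$, and $A=1-\ln2$. The lower bounds on $D_2$ from \cite{FZ} and \eqref{eer} are about $0.658$ and $0.707$, whereas $c_2\e^{h+A}\approx0.894$.

\subsection{Special Cases}

We spell out Theorem~\ref{main} for the most common values of $p$.

\subsubsection{When $p=1$} The optimal predictor is the conditional median.

\begin{corollary}\label{one}
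If $\x_{0,\ldots,k}$ is log-concave, the conditional median $\widehat{\x}_k$ satisfies
\[
\frac{\e^{h_k+A_k}}{2\e}\leq\E|\x_k-\widehat{\x}_k|\leq\frac{\e^{h_k+\gamma}}{2\e}.
\]
\end{corollary}

\subsubsection{When $p=2$} The optimal predictor is the conditional mean.

\begin{corollary}\label{two}
If $\x_{0,\ldots,k}$ is log-concave, the conditional mean $\widehat{\x}_k$ satisfies
\[
\frac{\e^{2(h_k+A_k)}}{2\pi\e}\leq\E\left[(\x_k-\widehat{\x}_k)^2\right]\leq\frac{\e^{2(h_k+\gamma)}}{2\e^2}.
\]
\end{corollary}

Hence, on log-concave processes, the largest factor by which the optimal error exceeds the bound of \cite{FZ} is $\e^\gamma\approx1.781$ for $p=1$ and $\e^\gamma\sqrt{\pi/\e}\approx1.915$ for $p=2$.

\subsubsection{When $p=\infty$} The lower bound is $\frac12\e^{h_k+A_k}$. No upper bound is possible, as Gaussian processes show.

\subsection{Connections with Reverse Moment--Entropy Inequalities}

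The proof never used the fact that $\y$ is the past of $\x$. We thus obtain a reverse form of the estimation counterpart to Fano's inequality \cite{CT}, which also covers multi-step prediction and the side information of \cite{FZ2}.

\begin{corollary}
If $(\x,\y)\in\R\times\R^k$ is log-concave and $1\leq p<\infty$, then $D_p(\x|\y)\leq C_p\,\e^{h(\x|\y)}$. The constant is optimal for every $k\geq1$.
\end{corollary}

For comparison, a scalar log-concave $\x$ satisfies $\|\x-\E\x\|_p\leq\frac12\Gamma(p+1)^{1/p}\e^{h(\x)}$ by \cite{MK}, and $\mathrm{Var}(\x)\leq\e^{2h(\x)-2}$ by \cite{MNR}. Applied to each conditional law, these inequalities bound $D_p^p$ by a multiple of $\E\,\e^{ph(f_{\y})}$. That quantity is at least $\e^{ph(\x|\y)}$, so Jensen's inequality points the wrong way. Indeed, \eqref{cone} with $t=0$ violates the conditional analogue of \cite{MNR} by the factor $\e^{2\gamma}/2\approx1.586$.

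Moreover, log-concavity of the conditional laws alone gives no bound at all. If $\y\sim\mathcal{N}(0,\sigma^2)$ and $\x$ given $\y$ is $\mathcal{N}(0,\e^{2\y})$, then $h(\x|\y)$ does not depend on $\sigma$, while $D_p$ is proportional to $\e^{p\sigma^2/2}$.

The vector inequality of \cite{OAI} states that
\[
h(\x_{0,\ldots,k})\geq k+1+\tfrac12\ln\det\mathrm{Cov}(\x_{0,\ldots,k}).
\]
It bounds the product, over time, of the $\mathcal{L}_2$ errors of the best affine predictors. At a given time, these predictors admit no bound like \eqref{upper}. To see this, let $\bt_0,\ldots,\bt_k$ be independent unit exponentials, and put $\x_k=\bt_k$ and $\x_i=\bt_i-\bt_k$ for $i<k$. Given the past, $\x_k$ is a shifted exponential of rate $k+1$, so $\e^{h_k}=\e/(k+1)$. The error of the best affine predictor is the centered average of the $\bt_i$, since that average is uncorrelated with the past. Its $\mathcal{L}_2$ norm is $(k+1)^{-1/2}=\e^{h_k-1}\sqrt{k+1}$.

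For a stationary log-concave process with entropy rate $h_\infty$, letting $k\to\infty$ in \eqref{upper} bounds the limiting error by $C_p\e^{h_\infty}$. We do not claim sharpness in this stationary limit, where \cite{OAI} gives the smaller constant $1/\e$ for $p=2$.

\subsection{Viewpoint of Median Innovations}

The bound of \cite{FZ} is attained only when the innovation carries no information about the past. The next corollary determines how closely this ideal can always be approached.

\begin{corollary}
If $\x_{0,\ldots,k}$ is log-concave, the conditional median $\widehat{\x}_k$ satisfies
\[
I(\x_k-\widehat{\x}_k;\past)\leq\gamma .
\]
For every $k\geq1$, there is a log-concave process for which no predictor gives a value below $\gamma$.
\end{corollary}

{\it Proof.}
As in \cite{FZ}, the mutual information equals $h(\x_k-\widehat{\x}_k)-h_k$, and the maximum-entropy property of the Laplace law gives $h(\x_k-\widehat{\x}_k)\leq\ln(2\e\,\E|\x_k-\widehat{\x}_k|)$. The first claim follows from Corollary~\ref{one}.

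For the second, take \eqref{cone} with $t=0$. By conditioning on the independent earlier data points, we may assume that the past is $\y=\x_{k-1}$. Here $h_k=\E\ln\y=1-\gamma$ and $\E\y=2$. For any $g$, the error $\bv=\x_k-g(\y)$ has density
\[
\rho(v)=\int_{B_v}\e^{-y}\dd y,\quad B_v=\{y:0<v+g(y)<y\}.
\]
Given $\bv=v$, the law of $\y$ is the unit exponential conditioned on $B_v$. Among sets of exponential measure $\rho(v)$, the conditional mean is largest for $(-\ln\rho(v),\infty)$. Hence $\E[\y|\bv]\leq1-\ln\rho(\bv)$. Taking expectations gives $h(\bv)\geq1$, and so $I(\bv;\y)\geq\gamma$.
\hfill$\square$

\section{Two-Sided $\mathcal{L}_{p}$ Bounds in Recursive Algorithms}

We now sharpen the bound on recursive differences in \cite[Theorem~2]{FZ}. Log-concavity is asked only of the noise and the initial state, so the recursion itself may be nonlinear.

\begin{theorem}\label{rec}
Let the real-valued states $\x_k$ obey
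\[
\x_{k+1}=\x_k+g_k(\x_{0,\ldots,k})+\bn_k .
\]
Fix $k$ and arbitrary $g_0,\ldots,g_{k-1}$, and put $\y=(\x_0,\bn_{0,\ldots,k-1})$. For $1\leq p\leq\infty$ and every $g_k$,
\[
\|\x_{k+1}-\x_k\|_p\geq c_p\,\e^{h(\bn_k|\y)+A(\bn_k|\y)}.
\]
If $(\x_0,\bn_{0,\ldots,k})$ is log-concave and $p<\infty$, then
\[
\inf_{g_k}\|\x_{k+1}-\x_k\|_p\leq C_p\,\e^{h(\bn_k|\y)},
\]
and $C_p$ cannot be reduced.
\end{theorem}

{\it Proof.}
By induction, $\x_{0,\ldots,k}$ is a measurable function of $\y$, as observed in \cite{FZ}. Conversely, the relations $\bn_i=\x_{i+1}-\x_i-g_i(\x_{0,\ldots,i})$ for $i<k$ recover $\y$ from $\x_{0,\ldots,k}$. As $g_k$ varies, $-g_k(\x_{0,\ldots,k})$ therefore runs through all measurable functions of $\y$, and
\[
\inf_{g_k}\|\x_{k+1}-\x_k\|_p=D_p(\bn_k|\y).
\]
Now apply Theorem~\ref{main} to the sequence $\x_0,\bn_0,\ldots,\bn_k$.
\hfill$\square$

\section{Conclusion}

We have shown that, for log-concave processes, conditional entropy determines the optimal $\mathcal{L}_p$ prediction error up to a factor that does not depend on the length of the past. We have found the exact factor for every finite $p\geq1$, together with the extremal processes, and we have raised the entropic lower bound for arbitrary distributions. Natural next questions are the sharp constants for vector-valued data and for heavy-tailed convex measures.

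\end{document}
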